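\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Used}{\mathcal{N}}

\begin{document}

\title{The Value of Age-Dependent Exploration in Multi-Channel Networks with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network in which $M$ sources share $N$ unreliable channels and $p$ source-channel pairs are scheduled per slot. The success probabilities have order $\mu$ and are an unknown, possibly non-linear and time-varying, function of side information. A common heuristic is to explore only when the Age of Information (AoI) is low. We determine what this idea is worth by finding the minimax AoI regret, up to logarithmic factors, for every profile of channel gaps. Measure time in units of $1/\mu$ slots and let $\tau$ be the horizon. With a constant relative gap, the best age-independent policy has regret of order $\sqrt{\tau}$. The best age-dependent policy has regret of order $\tau^{k/(2k+1)}+\sqrt{\mu\tau}$, where $k=M-p+1$. Thus, when a delivery takes many slots, the current AoI improves the exponent of the regret, from $1/2$ to $1/3$ for a single source. The optimal policy uses the age of the youngest scheduled source in place of the random number that triggers exploration.
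\end{abstract}

\begin{IEEEkeywords}
Age of Information, contextual bandit, minimax regret, online learning
\end{IEEEkeywords}

\section{Introduction}
Monitoring and control systems act on the last update they have received. The Age of Information (AoI) \cite{kaul} measures how old that update is. When the channel statistics are known, simple rules such as serving the oldest source are optimal in symmetric networks \cite{kadota}.

When the statistics are unknown, channel selection becomes a bandit problem, and a policy is judged by its AoI regret. The usual analysis reduces AoI regret to ordinary bandit regret. This was done for one source in \cite{fatale} and for several sources in \cite{atay}. Chen, Wang, Wang and Song \cite{chen} introduced side information. Their main theorem states that, with one scheduled pair, the AoI regret has the order of the number of sub-optimal channel selections. For several pairs they give the upper bound only. Recently, Wang \emph{et al.} \cite{wang} showed that AoI regret and channel regret agree up to a logarithmic factor on drifting channels. All these comparisons treat the success probabilities as constants.

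The same literature recommends exploring when the age is low and exploiting when it is high \cite{fatale,prasad,chen}. In \cite{chen} this gives the best simulated performance, under both linear and non-linear channel models. The support for the rule is empirical, and the reductions above cannot explain it, since they only count errors. Two related effects have been proved. Exploration is free when all queues are empty, which gives bounded regret on stationary channels \cite{atay}. In opportunistic bandits \cite{wu,guo}, an exogenous price multiplies the regret of each slot. For the linear contextual model, \cite{guo} obtains a smaller coefficient in a polylogarithmic upper bound. In our setting no slot is free, and the price is produced by the scheduler's own transmissions.

This paper determines how much age-dependent exploration can gain in the network of \cite{chen} with a fresh packet in every slot. We allow non-linear models, time-varying parameters and coupled source and channel decisions, none of which is covered by the analysis there. First, we show for every number of pairs that AoI regret is equivalent to an age-weighted channel regret. Then we find the minimax regret of age-independent and of age-dependent policies. The second is polynomially smaller when a delivery takes many slots. To our knowledge, this is the first proof that the current age can improve a minimax regret exponent, and the first lower bound that limits this improvement.

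\section{Problem Formulation}
\subsection{System Model}
There are $M$ sources, $N$ channels and slots $t=1,\dots,T$. Every source has a fresh packet in every slot, which is the case $\lambda=1$ of \cite{chen}. In slot $t$ the scheduler observes side information $\bm b_n(t)$ for each channel. It then selects at most $p$ disjoint source-channel pairs, where $p\le M$ and $p<N$. Let $\Used(t)$ be the set of selected channels.

A transmission over channel $n$ succeeds if $c_n(t)=1$. The variables $c_n(t)$ are independent Bernoulli variables with unknown means $\mu_n(t)$, and are observed only for $n\in\Used(t)$. The side information and the means are arbitrary sequences fixed in advance. We call them the \emph{environment}. Write $\mu_{(1)}(t)\ge\dots\ge\mu_{(N)}(t)$ for the sorted means. We make three assumptions.

\begin{itemize}
\item[(A1)] \emph{Scale.} We have $\mu\le\mu_n(t)\le\kappa\mu$, where $\kappa\ge2$ and $0<\mu\le\min\{1/4,1/\kappa\}$.
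\item[(A2)] \emph{Model.} The scheduler knows a finite class $\F$ with $\ln|\F|\le H$, where $H\ge1$. Each $f\in\F$ maps $t$ and the side information of slot $t$ to predictions $f_n(t)\in[\mu,\kappa\mu]$. Some $f^\circ\in\F$ satisfies $\sum_{t,n}(f^\circ_n(t)-\mu_n(t))^2\le\mu H$.
\item[(A3)] \emph{Gaps.} There are numbers $\Delta_t\in[0,1/2]$ such that, for all $j\le p$ and all $n$, the difference $\mu_{(j)}(t)-\mu_n(t)$ is either non-positive or at least $\mu\Delta_t$.
\end{itemize}

\begin{rem}
Assumption (A2) places no restriction on the form of $f$. The error it allows lets us discretize a continuous family, as in Section~\ref{sec:cases}. Assumption (A3) is a slot-by-slot version of the constant gap in \cite{chen}. It is vacuous in slots with $\Delta_t=0$.
\end{rem}

\subsection{Age of Information}
The AoI of source $m$ starts at $x_m(1)=1$. If the source delivers a packet in slot $t$, then $x_m(t+1)=1$. Otherwise $x_m(t+1)=x_m(t)+1$. Write $x_{(1)}(t)\ge\dots\ge x_{(M)}(t)$ for the sorted ages, and put
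\begin{equation}
y(t)=x_{(p)}(t),\qquad k=M-p+1 .
\end{equation}
Thus $y(t)$ is both the $p$-th largest and the $k$-th smallest age.

\subsection{Optimization Problem}
Let $\pi^\star$ be the optimal joint source and channel policy that knows all the means. The AoI regret of a policy $\pi$ is
\begin{equation}
R(T)=\E\Big[\sum_{t=1}^T\sum_{m=1}^M x^{(\pi)}_m(t)-\sum_{t=1}^T\sum_{m=1}^M x^{(\pi^\star)}_m(t)\Big].
\end{equation}
A delivery takes about $1/\mu$ slots. With this as the unit of time, the horizon is $\tau=\mu T$ and the regret is $\mu^2R(T)$. We assume $\tau\ge3$. The symbols $c,C$ denote positive constants that depend only on $M,N,p,\kappa$ and may change from line to line. In particular, they do not depend on $\mu$, $T$, $H$ or the gaps.

The ages can be computed from past outcomes. A definition of age independence must therefore limit the use of recent outcomes.

\begin{Def}\label{def:ind}
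A policy is \emph{age-independent} if $\Used(t)$ is a function of the side information, private randomness and the outcomes observed before slot $t-1/\mu$. The choice of sources, and their assignment to the channels in $\Used(t)$, may use the current ages.
\end{Def}

Any bandit algorithm that is fed its data with a lag of one delivery time is age-independent. Define
\begin{equation}
R_{\rm dep}=\sup_{\F:\,\ln|\F|\le H}\ \inf_{\pi}\ \sup_{\text{environments obeying (A1)--(A3)}}R(T),
\end{equation}
where $\pi$ may know $\F$ and all the parameters in (A1)--(A3). Define $R_{\rm ind}$ in the same way, with the infimum restricted to age-independent policies.

\section{Problem Resolution}
\subsection{AoI Regret Bound}
Let $q_j(t)$ be the success probability given to the $j$-th oldest source in slot $t$, with $q_j(t)=0$ if that source is not scheduled. Let $q^\star_j(t)=\mu_{(j)}(t)$ for $j\le p$, and $q_j^\star(t)=0$ for $j>p$. The age-weighted channel loss is
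\begin{equation}
\ell(t)=\sum_{j=1}^M x_{(j)}(t)\big(q^\star_j(t)-q_j(t)\big),
\end{equation}
where the ages are those of the policy being evaluated.

\begin{theorem}\label{thm:equiv}
Under (A1), every policy satisfies
\begin{equation}\label{eq:equiv}
\frac1{2\kappa\mu}\sum_{t\le T-1/\mu}\E[\ell(t)]\ \le\ R(T)\ \le\ \frac M\mu\sum_{t=1}^T\E[\ell(t)].
\end{equation}
Moreover,
\begin{equation}\label{eq:ly}
\ell(t)\ \ge\ y(t)\Big(\sum_{j\le p}\mu_{(j)}(t)-\sum_{n\in\Used(t)}\mu_n(t)\Big)\ \ge\ 0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:equiv}. Any decision can be turned into the optimal one by exchanges and channel upgrades. Each step lowers the optimal cost-to-go by about $1/\mu$ times the amount by which it lowers $\ell(t)$.
\end{IEEEproof}

\begin{rem}
Suppose $\Delta_t\ge\Delta$, and let $K$ count the slots in which $\Used(t)$ is not a set of $p$ best channels. Since $y(t)\ge1$, Theorem~\ref{thm:equiv} gives $R(T)\ge\frac{\Delta}{2\kappa}(\E[K]-\lceil1/\mu\rceil)$ for every $p$. This is a multi-pair lower bound of the kind left open in \cite{chen}. However, $y(t)$ is typically of order $1/\mu$. The cost of an error can therefore vary by a factor $1/\mu$, depending on when it is made.
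\end{rem}

\subsection{Age-Independent Policy}
An age-independent policy cannot choose the age at which it errs, so it pays the typical price.

\begin{theorem}\label{thm:ind}
If $40\ln\tau\le H\le\tau/\ln\tau$, then for every gap profile $(\Delta_t)$,
\begin{equation}
c\sqrt{\tau H/\ln\tau}\ \le\ \mu^2R_{\rm ind}\ \le\ C\sqrt{\tau H\ln\tau}.
\end{equation}
\end{theorem}

We prove this together with Theorem~\ref{thm:dep} below. The rate is the usual one for contextual bandits \cite{squarecb}, so the lag in Definition~\ref{def:ind} does not slow learning. Even a constant gap does not help, as is also known for ordinary regret \cite{garivier,frsx}. A channel that has looked bad may be good under side information not yet tested, so it must be tried again and again.

\subsection{Age-Dependent Policy}
For $y(t)$ to be small, $k$ different sources must have delivered recently. Hence $\mu y(t)\le s$ has probability about $s^k$. The cheapest fraction $v$ of all slots then has relative price about
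\begin{equation}
\psi(v)=\max\big\{\mu,\ \min\{1,v\}^{1/k}\big\}.
\end{equation}
The floor $\mu$ appears because an age is at least one slot. With the convention $\psi(\epsilon/0)=1$, define
\begin{equation}\label{eq:Phi}
\Phi(h)=\inf_{0<\epsilon\le1}\Big\{\frac h\epsilon+\mu\epsilon\sum_{t=1}^T\psi\Big(\frac{\epsilon}{\Delta_t}\Big)\Big\}.
\end{equation}

Algorithm~\ref{alg} pays this price. It starts from inverse gap weighting \cite{abe,squarecb}, which tries a channel of estimated gap $\gamma$ with probability about $\epsilon/\gamma$. One can implement that rule by drawing a uniform number $u$ and admitting the channel if $\gamma u\le\epsilon$. We build $u$ from the age instead. Each channel is tried about as often as before, but the worst channels are tried in the cheapest slots. The trial channel goes to the youngest scheduled source, which couples the source and channel decisions.

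\begin{algorithm}[ht]
\caption{Age-dependent scheduling with parameter $\epsilon\in(0,1]$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Set $W=\lceil k+1/\mu\rceil$ and $\eta=1/(16\kappa)$. Divide time into blocks of $W$ slots.
\FOR{$t=1,\dots,T$, with $t$ in block $i$}
\STATE \textbf{[Estimation]:} Set $\hat\mu_n(t)=\sum_fw_i(f)f_n(t)$, where $w_i$ is the probability vector
\[
w_i(f)\propto\exp\Big(-\frac\eta\mu\sum_{s\text{ in blocks }i-2,\,i-4,\dots}\ \sum_{n\in\Used(s)}(f_n(s)-c_n(s))^2\Big).
\]
\STATE List the channels as $n_1,\dots,n_N$ by decreasing $\hat\mu_n(t)$. Set $\gamma_n=(\hat\mu_{n_p}(t)-\hat\mu_n(t))/\mu$.
\STATE Draw $\xi_t$ uniformly from $[0,1]$. Set $u(t)=\mu^k\big(\max\{y(t)-k,0\}^k+\xi_t\big)$.
\STATE \textbf{[Channel policy]:} Draw the trial channel $\nu$ uniformly from $\{n_j: j\ge p,\ \gamma_{n_j}u(t)\le\epsilon\}$.
\STATE \textbf{[Source policy]:} For $j<p$, send the $j$-th oldest source over $n_j$. Send the $p$-th oldest source over $\nu$.
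\ENDFOR
\end{algorithmic}
\end{algorithm}

The set in step 6 always contains $n_p$. Our main result is the following.

\begin{theorem}\label{thm:dep}
Under (A1)--(A3), Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:alg}
\mu^2R(T)\le C\Big(\frac{H\ln\tau}{\epsilon}+\mu\epsilon\sum_{t=1}^T\psi\Big(\frac\epsilon{\Delta_t}\Big)\Big).
\end{equation}
If $40\ln\tau\le H\le\tau/\ln\tau$, then for every gap profile $(\Delta_t)$,
\begin{equation}\label{eq:main}
c\,\Phi(H/\ln\tau)\ \le\ \mu^2R_{\rm dep}\ \le\ C\,\Phi(H\ln\tau).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:age}--\ref{app:lower}. For the upper bound, we show that $u(t)$ is almost uniform even after conditioning on the data behind $\hat\mu(t)$. The estimator therefore learns as fast as it would with a true random number. For the lower bound, we show that no policy can make low ages frequent. A policy must then either explore at the price $\psi$ or overlook a set of slots in which a bad channel has become good.
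\end{IEEEproof}

Since $\Phi(ah)\le a\Phi(h)$ for $a\ge1$, the two sides of \eqref{eq:main} differ by a factor of at most $C\ln^2\tau$.

\begin{rem}
The rule in \cite{chen} stops exploring at a threshold of the order of the mean age. The threshold in Algorithm~\ref{alg} is about $(\epsilon/\gamma_n)^{1/k}/\mu$. It differs between channels and, for the best $\epsilon$, shrinks as the horizon grows. Step 3 enumerates $\F$, but it can be replaced by any estimator with values in $[\mu,\kappa\mu]$ that uses only outcomes before slot $t-W$ and satisfies Lemma~\ref{lem:est}.
\end{rem}

\section{Regret in Specific Channel Models}\label{sec:cases}
We now evaluate the bounds. The notation $\tilde\Theta$ hides powers of $\ln\tau$ and constants, which may also depend on the fixed parameters of each example. First, suppose that the fraction of slots with relative gap below $s$ is of order $s^\alpha$. This is the usual margin condition \cite{rigollet}.

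\begin{corollary}\label{cor:margin}
Let $H$ be as in Theorem~\ref{thm:ind}. Let the gaps be $\frac12(t/T)^{1/\alpha}$, $1\le t\le T$, in any order, where $\alpha\in(0,\infty]$. Put $\beta=\min\{\alpha,1/k\}$. Then
\begin{equation}\label{eq:margin}
\mu^2R_{\rm dep}=\tilde\Theta\Big(H\big(\tau/H\big)^{\frac1{2+\beta}}+\sqrt{\mu\tau H}\Big).
\end{equation}
For any fixed constant gap $\Delta>0$, the same formula holds with $\beta=1/k$.
\end{corollary}
\begin{IEEEproof}
Let $A=\frac1T\sum_t\psi(\epsilon/\Delta_t)$. For finite $\alpha$,
\[
A\le\mu+\int_0^1\min\{1,2\epsilon s^{-1/\alpha}\}^{1/k}ds=O\big(\mu+\epsilon^\beta\ln(e/\epsilon)\big).
\]
Every term of the sum is at least $\max\{\mu,\epsilon^{1/k}\}$, and at least $\lfloor\epsilon^\alpha T\rfloor$ terms equal one. As $1/T\le\mu$, we get $A=\Omega(\mu+\epsilon^\beta)$. For a constant gap, $A=\Theta(\mu+\epsilon^{1/k})$ directly. Finally, $H/\epsilon+\tau\epsilon(\mu+\epsilon^\beta)$ is minimized up to a constant factor by $\epsilon=\min\{(H/\tau)^{1/(2+\beta)},\sqrt{H/(\mu\tau)}\}$.
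\end{IEEEproof}

The first term of \eqref{eq:margin} dominates when $\tau/H\le\mu^{-1-2/\beta}$. In particular, it dominates at every fixed $\tau$ as the slots become short, that is, as $\mu\to0$. Table~\ref{tab} lists the exponents in this range. For longer horizons, the gain over age-independent policies stays at $\mu^{-1/2}$, up to logarithms. For fixed $\mu$ there is thus no polynomial gain in $T$, in agreement with \cite{chen,wang}.

\begin{table}[ht]
\centering
\caption{Exponent of $\tau$ in the minimax AoI regret for short slots}\label{tab}
\begin{tabular}{lccc}
\hline
Gaps & Age-independent & Age-dependent, $p=M$ & Age-dependent, general $p$\\
\hline
None ($\Delta_t=0$) & $1/2$ & $1/2$ & $1/2$\\
Margin $\alpha$ & $1/2$ & $1/(2+\min\{\alpha,1\})$ & $1/(2+\min\{\alpha,1/k\})$\\
Constant & $1/2$ & $1/3$ & $k/(2k+1)$\\
\hline
\end{tabular}
\end{table}

The separation also occurs in two linear models suggested by \cite{chen}. One has a time-varying parameter, and the other has a long list of candidate features.

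\begin{corollary}\label{cor:linear}
Assume (A1), and (A3) with a fixed constant gap $\Delta>0$. Let $\mu_n(t)=\mu\,\bm\theta_t^{\mathsf T}\bm b_n(t)$ with $\bm\theta_t,\bm b_n(t)\in[-2,2]^d$, and let $32\le S\le\tau$. Suppose that either
\begin{itemize}
\item[(a)] $d\ge2$ is fixed and $\bm\theta_t$ changes at most $S$ times, or
\item[(b)] $9\tau\le d\le\tau^2$, and $\bm\theta_t$ is constant with at most $S$ non-zero entries.
\end{itemize}
Then the minimax value of $\mu^2R(T)$ is $\tilde\Theta(\sqrt{S\tau})$ over age-independent policies. Over all policies it is
\begin{equation}
\tilde\Theta\Big(S^{\frac{k+1}{2k+1}}\tau^{\frac k{2k+1}}+\sqrt{\mu S\tau}\Big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:linear}.
\end{IEEEproof}

\section{Conclusion}
We found the minimax AoI regret of learning channels from side information, up to logarithmic factors, with and without use of the current age. The age lets a scheduler move its errors to cheap slots. When a delivery takes many slots, this lowers the regret exponent by an amount determined by the gaps and by $M-p+1$. Our results assume fresh packets and treat the network size as fixed. Random arrivals, source-dependent channels and the sharp dependence on $M$ and $N$ remain open.

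\appendices
\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}
Suppose a policy schedules an oldest source in every slot. Designate one such transmission per slot as \emph{leading}. Given the past, it succeeds with probability at least $\mu$. Consider an interval of slots. As long as some source has not delivered in this interval, no oldest source has delivered in it. Hence:
\begin{itemize}
\item[(F)] If $j\le M$ leading transmissions succeed in an interval, then at least $j$ distinct sources deliver in it.
\end{itemize}

Let $V_t(\bm x)$ be the optimal expected total AoI in slots $t,\dots,T$ from age vector $\bm x$, when the means are known. Set $V_{T+1}=0$. Each $V_t$ is symmetric in its coordinates.

Let $\bm x'$ be obtained from $\bm x$ by lowering the age of source $m$ by $a\ge0$. Starting from $\bm x'$, we can copy the decisions of the optimal policy started from $\bm x$. This saves $a$ per slot until source $m$ delivers, and a delivery has probability at most $\kappa\mu$ per slot. Therefore
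\begin{equation}\label{eq:slopelow}
V_{t+1}(\bm x)-V_{t+1}(\bm x')\ge a\sigma_t,\qquad \sigma_t:=\sum_{i=0}^{T-t-1}(1-\kappa\mu)^i\ge0 .
\end{equation}
If $t\le T-1/\mu$, then $\sigma_t\ge(1-e^{-\kappa})/(\kappa\mu)\ge1/(2\kappa\mu)$.

Fix slot $t$ and ages $x_1\ge\dots\ge x_M$. For $\bm q\in[0,1]^M$, let $Q(\bm q)$ be the expectation of $V_{t+1}$ when each source $j$ delivers independently with probability $q_j$. We use two operations. In both formulas, the expectation is over the remaining coordinates.

\emph{Exchange.} If $i<j$ and $q_i<q_j$, exchange $q_i$ and $q_j$. By symmetry, $Q$ decreases by
\begin{equation}\label{eq:swap}
(q_j-q_i)\,\E\big[V_{t+1}(x_i+1,1,\dots)-V_{t+1}(x_j+1,1,\dots)\big].
\end{equation}
The sum $\sum_mx_mq_m$ increases by $(q_j-q_i)(x_i-x_j)$.

\emph{Upgrade.} Raise $q_j$ by $\delta$. Then $Q$ decreases by
\begin{equation}\label{eq:raise}
\delta\,\E\big[V_{t+1}(x_j+1,\dots)-V_{t+1}(1,\dots)\big].
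\end{equation}
The sum $\sum_mx_mq_m$ increases by $\delta x_j$.

Finitely many exchanges sort any feasible $\bm q$. The sorted vector is at most $\bm q^\star(t)$ in each coordinate, so upgrades of the first $p$ coordinates then lead to $\bm q^\star(t)$. These coordinates have ages at least $x_p$, which proves \eqref{eq:ly}. By \eqref{eq:slopelow}, neither operation increases $Q$. Hence it is optimal to send the $j$-th oldest source over the $j$-th best channel, for $j\le p$.

Now start from $\bm x$ and copy this optimal policy as run from $\bm x'$. The extra cost is $a$ per slot until source $m$ delivers. By (F), this takes at most $M/\mu$ slots in expectation. Therefore
\begin{equation}\label{eq:slopeup}
V_{t+1}(\bm x)-V_{t+1}(\bm x')\le aM/\mu .
\end{equation}
Apply \eqref{eq:slopelow} and \eqref{eq:slopeup} to \eqref{eq:swap} and \eqref{eq:raise}, and sum over the operations. This gives
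\[
\sigma_t\,\ell(t)\le Q(\bm q(t))-Q(\bm q^\star(t))\le (M/\mu)\,\ell(t).
\]
By the Bellman equation, the expectations of the middle terms sum over $t$ to $R(T)$. This proves \eqref{eq:equiv}.

\section{The Distribution of Low Ages}\label{app:age}
Let $\Hist_t$ denote the history before slot $t$.

\begin{lemma}\label{lem:small}
Let $0\le s<t$. Every policy satisfies
\begin{equation}\label{eq:smallup}
\Prob\big(y(t)\le s\mid\Hist_{t-\lfloor s\rfloor}\big)\le(\kappa p\mu s)^k .
\end{equation}
If the policy always schedules an oldest source, then also
\begin{align}
\Prob\big(y(t)\le s\mid\Hist_{t-\lfloor s\rfloor}\big)&\ge\big(\mu s/(6k)\big)^k &&\text{for } k\le s\le k+1/\mu,\label{eq:smalllow}\\
\Prob\big(\mu x_{(1)}(t)>a\big)&\le Ce^{-a/M} &&\text{for } a\ge0.\label{eq:tail}
\end{align}
\end{lemma}
\begin{IEEEproof}
The event $y(t)\le s$ says that at least $k$ sources delivered in the $\lfloor s\rfloor$ slots before $t$. These slots have at most $ps$ transmission positions. Each succeeds with conditional probability at most $\kappa\mu$. A union bound over sets of $k$ positions gives \eqref{eq:smallup}.

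For \eqref{eq:smalllow}, take $k$ disjoint intervals of $\lfloor s/k\rfloor$ of these slots. By (F), it suffices that each contains a successful leading transmission. Given the past, each does so with probability at least $1-e^{-z}$, where $z=\mu\lfloor s/k\rfloor$. We have $\mu s/(2k)\le z\le2$, and $1-e^{-z}\ge z/3$ for $0\le z\le2$.

Finally, suppose $x_{(1)}(t)>Mi$ for an integer $i$. By (F), one of the last $M$ intervals of length $i$ contains no successful leading transmission. This has probability at most $Me^{-\mu i}$. Taking $i=\lfloor a/(M\mu)\rfloor$ gives \eqref{eq:tail}.
\end{IEEEproof}

\begin{lemma}\label{lem:seed}
Under Algorithm~\ref{alg}, for $t>W$ and $0<v\le1$,
\begin{equation}\label{eq:seed}
cv\le\Prob\big(u(t)\le v\mid\Hist_{t-W}\big)\le Cv .
\end{equation}
Moreover, $u(t)\le v$ implies $\mu y(t)\le k\mu+v^{1/k}$.
\end{lemma}
\begin{IEEEproof}
The last claim follows from the definition of $u(t)$.

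If $v\le\mu^k$, then almost surely $u(t)\le v$ holds exactly when $y(t)\le k$ and $\xi_t\le v/\mu^k$. Apply Lemma~\ref{lem:small} with $s=k$.

If $v>\mu^k$, then $u(t)\le v$ implies $y(t)\le s$ for $s=k+v^{1/k}/\mu$, and $\mu s\le(k+1)v^{1/k}$. Conversely, $u(t)\le v$ holds if $y(t)\le k+(v/2)^{1/k}/\mu$ and $\xi_t\le1/2$. Apply \eqref{eq:smallup} and \eqref{eq:smalllow}, respectively.

In all these applications $s\le W$, so the bounds remain valid given $\Hist_{t-W}$.
\end{IEEEproof}

\begin{lemma}\label{lem:price}
Let $t\ge1/\mu$. For every policy and every event $E$,
\begin{equation}\label{eq:price}
\E\big[\mu y(t)\I\{E\}\big]\ge c\,\Prob(E)\,\psi(\Prob(E)).
\end{equation}
If the policy is deterministic and age-independent, and $E$ is determined by $\Used(t)$, then \eqref{eq:price} holds with $\psi$ replaced by $1$.
\end{lemma}
\begin{IEEEproof}
Since $y(t)\ge1$, the left side is at least $\mu\Prob(E)$. Put $s=(\Prob(E)/2)^{1/k}/(\kappa p\mu)$, which is less than $t$. By \eqref{eq:smallup}, $\Prob(E,\,y(t)>s)\ge\Prob(E)/2$. The left side is therefore also at least $\mu s\Prob(E)/2$. Together these give \eqref{eq:price}.

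In the age-independent case take $s=1/(2\kappa p\mu)$. The event $E$ is determined by $\Hist_{t-\lfloor s\rfloor}$, so \eqref{eq:smallup} again gives $\Prob(E,\,y(t)>s)\ge\Prob(E)/2$.
\end{IEEEproof}

\section{Proof of the Upper Bounds in Theorems~\ref{thm:ind} and~\ref{thm:dep}}\label{app:upper}
Let $e_n(t)=|\hat\mu_n(t)-\mu_n(t)|/\mu$, so that $e_n(t)\le\kappa$. The first step adapts the usual potential argument for exponential weights \cite{cbl} to blocks.

\begin{lemma}\label{lem:est}
For any rule of channel selection, the estimator in step 3 satisfies
\[
\mu\,\E\Big[\sum_{t=1}^T\sum_{n\in\Used(t)}e_n(t)^2\Big]\le CH .
\]
\end{lemma}
\begin{IEEEproof}
For $f\in\F$ and an observed pair $(t,n)$, put $\delta=(f_n(t)-\mu_n(t))/\mu$ and
\[
z=\frac{(f_n(t)-c_n(t))^2-(\mu_n(t)-c_n(t))^2}{\mu}=\mu\delta^2-2\delta\big(c_n(t)-\mu_n(t)\big).
\]
We have $4\eta|\delta|\le1$, and $c_n(t)$ has variance at most $\kappa\mu$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get
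\[
\E[e^{-2\eta z}]\le\exp\big(-2\eta\mu\delta^2+16\eta^2\kappa\mu\delta^2\big)=\exp(-\eta\mu\delta^2).
\]

Let $L_i(f)$ and $D_i(f)$ be the sums of $z$ and of $\mu\delta^2$ over the observations in block $i$. Let $\E_i$ denote expectation given the history before block $i$. The channels of a slot are selected before its independent outcomes are drawn. Iterating the last bound therefore gives $\E_i[e^{-2\eta L_i+\eta D_i}]\le1$. By the inequality of arithmetic and geometric means,
\[
e^{-\eta L_i}\le\tfrac12e^{-2\eta L_i+\eta D_i}+\tfrac12e^{-\eta D_i}.
\]
Since $0\le D_i\le p\kappa^2\mu W\le C$, it follows that
\begin{equation}\label{eq:block}
\E_i[e^{-\eta L_i(f)}]\le1-c\,\E_i[D_i(f)].
\end{equation}

Put $Z_i=\sum_f\exp\big(-\eta(L_{i-2}(f)+L_{i-4}(f)+\cdots)\big)$. Then $Z_{i+2}/Z_i=\sum_fw_i(f)e^{-\eta L_i(f)}$. By $\ln a\le a-1$, \eqref{eq:block} and convexity of the square,
\[
\E\Big[\ln\frac{Z_{i+2}}{Z_i}\Big]\le-c\,\E\Big[\sum_fw_i(f)D_i(f)\Big]\le-c\mu\,\E\Big[\sum_{t\text{ in block }i}\ \sum_{n\in\Used(t)}e_n(t)^2\Big].
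\]
Sum separately over odd and even $i$. In each sum, the initial value of $\ln Z$ is $\ln|\F|\le H$. The final value has expectation at least $-\eta H$. To see this, keep only the term $f^\circ$, and use $\E[L_i(f^\circ)]=\E[D_i(f^\circ)]$ and (A2).
\end{IEEEproof}

Fix $t>W$ and omit it from the notation, except in $\Delta_t$. The estimates are determined by $\Hist_{t-W}$. Let $\mathcal R$ be the union of $\{n_1,\dots,n_p\}$ and a fixed set of $p$ truly best channels. Let $\bar e=\max_{n\in\mathcal R}e_n$, attained at $n^\circ$. Sorting does not increase the maximum distance between two vectors, so
\begin{equation}\label{eq:order}
|\hat\mu_{n_j}-\mu_{(j)}|\le\mu\bar e\qquad(j\le p).
\end{equation}

\emph{Step 1: large estimation errors are observed.} Define
\[
B=\bar e\,\I\{\bar e>\epsilon\}+e_\nu\,\I\{e_\nu>\epsilon\},\qquad 0\le B\le2\kappa .
\]
Suppose $\bar e>\epsilon$. If $n^\circ\in\{n_1,\dots,n_{p-1}\}$, then $n^\circ$ is certainly used. Otherwise $n^\circ=n_p$ or $\mu_{n^\circ}\ge\mu_{(p)}$. In both cases \eqref{eq:order} gives $\gamma_{n^\circ}\le2\bar e$. So $n^\circ$ is admitted in step 6 whenever $u\le\epsilon/(2\bar e)$, and is then drawn with probability at least $1/N$. By Lemma~\ref{lem:seed}, it is used with conditional probability at least $c\epsilon/\bar e$. Hence
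\[
\E\Big[\sum_{n\in\Used}e_n^2\ \Big|\ \Hist_{t-W}\Big]\ge c\,\epsilon\,\bar e\,\I\{\bar e>\epsilon\}.
\]
Also $e_\nu\I\{e_\nu>\epsilon\}\le e_\nu^2/\epsilon$. Lemma~\ref{lem:est} now gives
\begin{equation}\label{eq:B}
\mu\sum_{t>W}\E[B(t)]\le CH/\epsilon .
\end{equation}

\emph{Step 2: splitting the loss.} For $j\le p$, let $r_j=\max\{\mu_{(j)}-q_j,0\}/\mu$. By \eqref{eq:order}, $r_j\le2\bar e$ for $j<p$, and $r_p\le\bar e+e_\nu+\gamma_\nu$. By (A3), each $r_j$ is zero or at least $\Delta_t$.

If $0<r_j\le3\epsilon$, then $\Delta_t\le3\epsilon$. If $r_j>3\epsilon$, then one of $\bar e$, $e_\nu$ and (for $j=p$ only) $\gamma_\nu$ is at least $r_j/3$. That quantity then exceeds $\epsilon$ and is at least $\Delta_t/3$. Put $X=\mu x_{(1)}$. Since $\ell\le\sum_{j\le p}\mu x_{(j)}r_j$, we obtain
\begin{equation}\label{eq:split}
\ell\ \le\ 3pX\epsilon\,\I\{\Delta_t\le3\epsilon\}+3pXB+3\mu y\,\gamma_\nu\,\I\big\{\gamma_\nu\ge\max\{\epsilon,\Delta_t/3\}\big\}.
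\end{equation}

\emph{Step 3: the three terms.} By \eqref{eq:tail}, $\E[X]\le C$. The first term of \eqref{eq:split} therefore has expectation at most $C\epsilon\psi(\epsilon/\Delta_t)$.

For the second term, use $XB\le(M\ln\tau)B+2\kappa\max\{X-M\ln\tau,0\}$. By \eqref{eq:tail}, its expectation is at most $C(\E[B]\ln\tau+1/\tau)$.

For the third term, fix a channel $n$ with $\gamma_n\ge\max\{\epsilon,\Delta_t/3\}$. The event $\nu=n$ requires $u\le\epsilon/\gamma_n$, and $\epsilon/\gamma_n\le\min\{1,3\epsilon/\Delta_t\}$. By both parts of Lemma~\ref{lem:seed},
\begin{equation}\label{eq:explore}
\E\big[\mu y\,\gamma_n\I\{\nu=n\}\mid\Hist_{t-W}\big]\le\gamma_n\Big(k\mu+\Big(\frac\epsilon{\gamma_n}\Big)^{1/k}\Big)\frac{C\epsilon}{\gamma_n}\le C\epsilon\,\psi\Big(\frac\epsilon{\Delta_t}\Big).
\end{equation}
We sum this over the at most $N$ such channels.

In the first $W$ slots we have $\ell(t)\le p\kappa\mu W\le C$. Combining \eqref{eq:equiv} and \eqref{eq:B} with the three bounds yields
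\[
\mu^2R(T)\le M\mu\sum_t\E[\ell(t)]\le C\Big(1+\frac{H\ln\tau}\epsilon+\mu\epsilon\sum_t\psi\Big(\frac{\epsilon}{\Delta_t}\Big)\Big).
\]
This proves \eqref{eq:alg}. Optimizing $\epsilon$ gives the upper bound in \eqref{eq:main}.

For Theorem~\ref{thm:ind}, run Algorithm~\ref{alg} with $u(t)=\xi_t$. This policy is age-independent, and \eqref{eq:seed} is immediate. Only \eqref{eq:explore} changes. Since $\xi_t$ is independent of $y$ and $\gamma_n$, the third term of \eqref{eq:split} now has expectation at most $3N\epsilon\E[X]\le C\epsilon$. Thus
\begin{equation}\label{eq:algind}
\mu^2R(T)\le C\Big(\frac{H\ln\tau}{\epsilon}+\epsilon\tau\Big).
\end{equation}
Take $\epsilon=\sqrt{(H\ln\tau)/\tau}$.

\section{Proof of the Lower Bounds in Theorems~\ref{thm:ind} and~\ref{thm:dep}}\label{app:lower}
As in \cite{garivier,frsx}, we hide a few sets of slots in which a bad channel becomes the best one. Here the sizes and prior probabilities of these sets are matched to the price $\psi$ and to the gaps.

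Fix an integer $D$ with $8\le D\le\tau$. Choose $\epsilon\in(0,1]$ such that
\begin{equation}\label{eq:eps}
\mu\epsilon^2\sum_{t=1}^T\psi(\epsilon/\Delta_t)=D .
\end{equation}
This is possible because the left side increases continuously from $0$ to $\tau$. Then $\Phi(D)\le2D/\epsilon$. We construct a class with $\ln|\F|\le5D\ln\tau$ on which every policy has worst-case regret
\begin{equation}\label{eq:goal}
\mu^2R(T)\ge cD/\epsilon .
\end{equation}
The lower bound in \eqref{eq:main} follows by taking $D=\lfloor H/(5\ln\tau)\rfloor$.

\emph{Step 1: cells.} Let $G_t$ be the smallest number in $\{\frac12,\frac14,\frac18,\dots\}$ that is at least $\max\{\Delta_t,\epsilon/2\}$. Then
\begin{equation}\label{eq:G}
\epsilon/2\le G_t\le2\max\{\Delta_t,\epsilon\}.
\end{equation}
For each value $G$, list in order the slots $t\in[1/\mu,\,T-1/\mu]$ with $G_t=G$. Cut the list into \emph{cells} of $L_G=\lceil1/(16\mu\epsilon G)\rceil$ slots, leaving out the incomplete remainder. Since $\mu\epsilon G\le1/8$,
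\begin{equation}\label{eq:L}
1/16\le\mu\epsilon GL_G\le3/16 .
\end{equation}
In particular, there are at most $8\tau$ cells.

Give cell $j$ the weight $\omega_j=\mu\epsilon^2\sum_{t\text{ in cell }j}\psi(\epsilon/\Delta_t)$. By \eqref{eq:G} and \eqref{eq:L}, $\omega_j\le3/8$. At most $3/\mu$ slots lie outside $[1/\mu,T-1/\mu]$, and they contribute at most $3$ to \eqref{eq:eps}. The remainders contribute at most $\sum_G\epsilon/(16G)\le1/4$. Therefore
\begin{equation}\label{eq:omega}
D/2\le\sum_j\omega_j\le D .
\end{equation}

\emph{Step 2: environments.} For each set $A$ of at most $2D$ cells, define an environment by
\begin{equation}\label{eq:env}
\frac{\mu_n(t)}{\mu}=
\begin{cases}
3/2, & n\le p,\\
3/2+G_t, & n=p+1\text{ and $t$ lies in a cell of }A,\\
3/2-G_t, & \text{otherwise.}
\end{cases}
\end{equation}
The side information is the same for all $A$, and may include $G_t$ and the index of the current cell. Let $\F$ consist of these functions. Assumptions (A1) and (A3) hold, the true model lies in $\F$, and
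\[
\ln|\F|\le2D\ln(8\tau+1)\le5D\ln\tau .
\]

Give $A$ a prior probability $P(A)$ proportional to $\prod_{j\in A}\omega_j$. If $j\notin A$ and $|A|<2D$, then $P(A\cup\{j\})=\omega_jP(A)$. Hence $P(j\in A)\le\omega_j$, and the mean of $|A|$ is at most $D$. By Markov's inequality,
\begin{equation}\label{eq:prior}
P(j\notin A,\ |A|<2D)\ge1-\tfrac38-\tfrac12=\tfrac18 .
\end{equation}
We bound the regret averaged over this prior. By conditioning on its private randomness, we may assume that the policy is deterministic. Put $\rho_j(A)=\mu\sum_{t\text{ in cell }j}\E_A[\ell(t)]$. In environment $A$, Theorem~\ref{thm:equiv} gives
\begin{equation}\label{eq:rho}
\mu^2R(T)\ge\frac1{2\kappa}\sum_j\rho_j(A).
\end{equation}

\emph{Step 3: one cell.} Fix a cell $j$ with gap $G$ and size $L=L_G$. Fix $A$ with $j\notin A$ and $|A|<2D$, and put $A'=A\cup\{j\}$. We claim that
\begin{equation}\label{eq:cell}
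\rho_j(A)+\omega_j\rho_j(A')\ge c\,\omega_j/\epsilon .
\end{equation}
Let $E_t$ be the event $p+1\in\Used(t)$, and let $\phi$ be the average of $\Prob_A(E_t)$ over the cell. We use two properties of $\psi$. The function $v\psi(v)$ is increasing and convex on $[0,1]$. Also, $\psi(av)\ge a\psi(v)$ for $0\le a\le1$.

\textbf{Case 1: $\phi\ge\epsilon/(16G)$.} In environment $A$, \eqref{eq:ly} gives $\ell(t)\ge\mu Gy(t)$ on $E_t$. By Lemma~\ref{lem:price} and Jensen's inequality,
\[
\rho_j(A)\ge c\mu GL\,\phi\psi(\phi)\ge c\mu\epsilon L\,\psi\Big(\frac\epsilon{16G}\Big).
\]
By \eqref{eq:G}, $\epsilon/(16G)\ge\min\{1,\epsilon/\Delta_t\}/32$ for every $t$ in the cell. Hence $\rho_j(A)\ge c\,\omega_j/\epsilon$.

\textbf{Case 2: $\phi<\epsilon/(16G)$.} Then $\phi<1/8$. The environments $A$ and $A'$ differ only on channel $p+1$ in cell $j$. The relative entropy between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. Here $b=\mu(3/2+G)$, so $b(1-b)\ge3\mu/4$. The chain rule and \eqref{eq:L} give
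\[
\mathrm{KL}(\Prob_A\,\|\,\Prob_{A'})\le L\phi\,\frac{(2\mu G)^2}{3\mu/4}\le\frac{\mu\epsilon GL}{3}\le\frac1{16},
\]
where $\Prob_A$ and $\Prob_{A'}$ are the laws of the observed history. By Pinsker's inequality, their total variation distance is less than $1/4$. So the average of $\Prob_{A'}(E_t^c)$ over the cell is at least $1/2$. In environment $A'$, \eqref{eq:ly} gives $\ell(t)\ge\mu Gy(t)$ on $E_t^c$. By Lemma~\ref{lem:price}, Jensen's inequality and \eqref{eq:L},
\[
\rho_j(A')\ge c\mu GL\ge c/\epsilon .
\]
This proves \eqref{eq:cell} in both cases.

\emph{Step 4: summation.} Multiply \eqref{eq:cell} by $P(A)$ and sum over the sets $A$ with $j\notin A$ and $|A|<2D$. Since $\omega_jP(A)=P(A')$, each environment appears at most once, with its prior probability. By \eqref{eq:prior}, the prior mean of $\rho_j$ is at least $c\,\omega_j/\epsilon$. Summing over $j$ and using \eqref{eq:omega} and \eqref{eq:rho} proves \eqref{eq:goal}.

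For age-independent policies, repeat the argument with $\psi$ replaced by the constant $1$. The events $E_t$ and $E_t^c$ are determined by $\Used(t)$, so the second part of Lemma~\ref{lem:price} applies. Now \eqref{eq:eps} gives $\epsilon=\sqrt{D/\tau}$, and \eqref{eq:goal} becomes $\mu^2R(T)\ge c\sqrt{D\tau}$. The same choice of $D$ proves the lower bound in Theorem~\ref{thm:ind}.

\section{Proof of Corollary~\ref{cor:linear}}\label{app:linear}
For the upper bounds, round the entries of $\bm\theta_t$ toward zero to multiples of $1/\tau$. In case (a), also round the change times to multiples of $\lceil1/\mu\rceil$. Clip all predictions to $[\mu,\kappa\mu]$. This gives a class with $\ln|\F|=O(S\ln\tau)$.

Rounding the entries changes each prediction by $O(\mu S/\tau)$. The resulting total squared error is $O(\mu S^2/\tau)=O(\mu S)$. Rounding the change times affects $O(S/\mu)$ slots, which adds $O(\mu S)$. So (A2) holds with $H=O(S\ln\tau)$. Apply \eqref{eq:alg} with $\epsilon=\min\{(S/\tau)^{k/(2k+1)},\sqrt{S/(\mu\tau)}\}$, and \eqref{eq:algind} with $\epsilon=\sqrt{S/\tau}$.

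For the lower bounds, use Appendix~\ref{app:lower} with $D=\lfloor S/4\rfloor$. The gap is constant, so all $G_t$ equal some $G$ and the cells are intervals. It remains to write \eqref{eq:env} in linear form.

In case (a), take $\bm b_n=(3/2,0)$ for $n\le p$, $\bm b_{p+1}=(3/2,G)$, and $\bm b_n=(3/2-G,0)$ for $n>p+1$. Take $\bm\theta_t=(1,1)$ in the cells of $A$, and $\bm\theta_t=(1,-1)$ elsewhere. Pad all vectors with zeros. There are at most $4D\le S$ changes.

In case (b), let the first feature be $3/2$ for $n\le p$ and $3/2-G$ for $n>p$, with coefficient $1$. Add one feature for each cell. It equals $G$ on channel $p+1$ during that cell, and zero otherwise. Its coefficient is $2$ if the cell belongs to $A$, and zero otherwise. This uses at most $8\tau+1\le d$ features and at most $2D+1\le S$ non-zero coefficients.

In both cases the side information does not depend on $A$. Appendix~\ref{app:lower} gives the lower bounds $c\sqrt{D\tau}$ and $c\,\Phi(D)$. The proof of Corollary~\ref{cor:margin} evaluates $\Phi(D)$ and gives the stated rate.

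\end{document}
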